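# A TANGENT CONE APPROACH TO THE PROX-REGULARITY OF SOLUTION SETS OF GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly, Nacry and Thibault showed that the solution set of $F_1(x)+F_2(x)\ni 0$ inherits the prox-regularity (in Banach spaces, the normal $\omega(\cdot)$-regularity) of the closed graphs of $F_1$ and $F_2$. Their theorem assumes a quantitative openness condition and a Lipschitz selection of $(-F_1)\cap F_2$. We give a short proof based on tangent vectors, a geometric series and one application of Ekeland's principle. Under the same assumptions, it replaces their constant $4s$ by $s/2$. Their Robinson–Ursescu type theorem is no longer needed, and it follows separately from the same elementary lemma.

**Mathematics Subject Classification.** 49J52, 49J53, 47J22.

## 1. INTRODUCTION

### 1.1. Context of the paper

Federer [8, Thm. 4.18] characterized the closed sets $S\subset\mathbb R^n$ of reach at least $r$ by a property of their chords: for all $x,x'\in S$, the vector $x'-x$ lies within $\|x'-x\|^2/(2r)$ of the tangent cone to $S$ at $x$. In Hilbert spaces such sets are called $r$-prox-regular [6, 10, 11]. Since intersections can destroy prox-regularity, a qualification condition is needed before one can assert that a set defined by several constraints has this property (see, *e.g.*, [1, 12]).

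Adly, Nacry and Thibault [2] gave such a condition for the solution set
$$S=\{x\in X:0\in F_1(x)+F_2(x)\},$$
where $F_1,F_2:X\rightrightarrows Y$ are multimappings. Their main result [2, Thm. 6.5] covers prox-regular graphs in Hilbert spaces and normally $\omega(\cdot)$-regular graphs in Banach spaces. Its proof has four stages:

1. A nonconvex Robinson–Ursescu type theorem [2, Thm. 5.4] is proved by contradiction, following Zheng and Ng [14] and using a lemma of [13].
2. The graph of an auxiliary multimapping from $X\times Y$ into $(X\times Y)^2$ is shown to be normally regular.
3. The metric regularity of that multimapping gives an error bound for $S$.
4. Subdifferential calculus turns the error bound into a decomposition of the normals to $S$.

Nacry, Nguyen and Venel [9] later obtained metric subregularity from an openness condition, together with further preservation results.

### 1.2. Contributions of the paper

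We prove [2, Thm. 6.5] without these four stages. Read in Federer's way, normal regularity says that chords are almost tangent. The openness condition supplies chords, so it holds approximately for the tangent cones, and a geometric series makes it exact. This one fact shows that a vector tangent to both graphs is tangent to their intersection. It also shows that a vector close to both tangent cones is close to their intersection. Projecting onto $X$ finishes the proof.

The resulting Theorem 3.2 keeps the hypotheses of [2]: closed regular graphs, the openness condition with parameters $\alpha,\beta,s$, and a Lipschitz selection. It improves the constant from $4s$ to $s/2$ and does not need upper semicontinuity of $\omega$. It also treats all Clarke normals, as the definition of normal regularity requires, whereas the argument printed in [2] tests Fréchet normals. Closedness of the graphs is used tacitly in the Banach space part of [2], and Example 3.4 shows that it cannot be dropped.

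The tools are classical. The tangential reading of regularity is Federer's, and the series is the one from the proof of the open mapping theorem. Lemma 2.1 is the descent argument behind the inverse function theorem of Aubin and Frankowska [3]. The tangent cone inclusion in Step 2 of Proposition 3.1 is a known consequence of transversality; see [4, Sect. 4.3] and Bivas, Krastanov and Ribarska [5, Thm. 2.3, Props. 2.8 and 4.2]. We prove the lemma and the inclusion in full. Our contribution is to pass directly from the openness condition to the tangent cones, and to use the resulting estimate twice.

### 1.3. Organization of the paper

Section 2 fixes the notation and proves the descent lemma. Section 3 contains the proof of the main theorem. Section 4, which is independent of Section 3, derives the Robinson–Ursescu type theorem of [2] from the same lemma.

## 2. NOTATION AND PRELIMINARIES

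All spaces are real Banach spaces. We write $B(z,r)$ and $B[z,r]$ for the open and closed balls, and $\mathbb U_Z$ and $\mathbb B_Z$ for the open and closed unit balls of $Z$. Unless stated otherwise, products carry the 2-norm. We set $1/(+\infty)=0$.

Let $A\subset Z$ and $a\in A$. The *Clarke tangent cone* $T(A;a)$ consists of the vectors $h$ such that, whenever $a_n\to a$ in $A$ and $0<t_n\to0$, there are $h_n\to h$ with $a_n+t_nh_n\in A$. It is a closed convex cone [4], and it does not change under an equivalent renorming. Its polar is the *Clarke normal cone* $N(A;a)$.

Let $\omega:\mathbb R_+\to\mathbb R_+$ satisfy $\omega(0)=0$, and let $V$ be open. Following [2], the set $A$ is *normally $\omega(\cdot)$-regular relative to $V$* if
$$\langle a^\star,a'-a\rangle\le\|a^\star\|\,\omega(\|a'-a\|)\quad\text{for all }a,a'\in A\cap V\text{ and }a^\star\in N(A;a).$$
We do not mention $V$ when $V=Z$. By the Hahn–Banach theorem, $d(h,T(A;a))$ is the supremum of $\langle a^\star,h\rangle$ over all $a^\star\in N(A;a)$ with $\|a^\star\|\le1$. The definition is therefore equivalent to
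$$d\big(a'-a,T(A;a)\big)\le\omega(\|a'-a\|)\quad\text{for all }a,a'\in A\cap V.\tag{2.1}$$

A nonempty closed subset $A$ of a Hilbert space is *$r$-prox-regular*, with $r\in]0,+\infty]$, if its metric projection is single-valued and continuous on $\{z:d(z,A)<r\}$. It is standard [6, 10] that this holds if and only if $A$ is normally $\omega(\cdot)$-regular for $\omega(t)=t^2/(2r)$.

We use Ekeland's principle [7] in the following form. Let $D$ be a closed subset of a Banach space, $f:D\to\mathbb R_+$ be continuous, $p_0\in D$ and $\lambda>0$. Then there is $p\in D$ with
$$\|p-p_0\|\le\lambda f(p_0)\quad\text{and}\quad f(p)\le f(p')+\lambda^{-1}\|p'-p\|\ \text{ for all }p'\in D.\tag{2.2}$$

**Lemma 2.1.** *Let $D$ be a closed subset of a Banach space $E$, $f:E\to\mathbb R_+$ be convex and continuous, $p_0\in D$ and $\lambda>0$. Assume that for every $p\in D\cap B[p_0,\lambda f(p_0)]$ with $f(p)>0$ there is $k\in T(D;p)$ such that*
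$$f(p+k)+\lambda^{-1}\|k\|<f(p).\tag{2.3}$$
*Then $f$ vanishes at some point of $D\cap B[p_0,\lambda f(p_0)]$.*

*Proof.* Take $p$ as in (2.2), and let $k\in T(D;p)$. Choose $t_n\to0$ in $]0,1[$ and $k_n\to k$ with $p+t_nk_n\in D$. By (2.2) and convexity,
$$f(p)\le(1-t_n)f(p)+t_nf(p+k_n)+t_n\lambda^{-1}\|k_n\|.$$
Hence $f(p)\le f(p+k_n)+\lambda^{-1}\|k_n\|$. In the limit, (2.3) fails for $k$. As $k$ was arbitrary, $f(p)=0$. $\square$

## 3. PROX-REGULARITY OF THE SOLUTION SET

The set $S$ is the projection onto $X$ of $\operatorname{gph}F_1\cap\operatorname{gph}(-F_2)$, so we begin with the intersection of two sets. Throughout this section, $i$ ranges over $\{1,2\}$.

**Proposition 3.1.** *Let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\omega(0)=0$. Let $A_1,A_2$ be closed normally $\omega(\cdot)$-regular subsets of a Banach space $Z$, and let $z\in C:=A_1\cap A_2$. Assume that there are reals $\alpha,\gamma,\kappa>0$ such that:*

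(i) *$\omega(2\alpha+\gamma)<\gamma-\alpha/\kappa$;*

(ii) *for all $u_1,u_2\in\gamma\mathbb U_Z$ there is $w\in\alpha\mathbb B_Z$ with $z+w+u_i\in A_i$ for both $i$.*

*Then*
$$d\big(z'-z,T(C;z)\big)\le\kappa\,\omega(\|z'-z\|)\quad\text{for all }z'\in C.$$

*Proof.* Put $q:=1-\alpha/(\kappa\gamma)$. By (i), we have $0<q<1$ and we can choose $\delta\in]0,\alpha]$ with $\omega(2\alpha+\gamma)+\delta<q\gamma$.

**Step 1.** *Let $a_i\in A_i\cap B[z,\delta]$ and $T_i:=T(A_i;a_i)$. If $\|u_1\|,\|u_2\|<m$, then there is $w$ with $\|w\|\le\kappa m$ and $w+u_i\in T_i$ for both $i$.*

By scaling, we may take $m=\gamma$. Assumption (ii) gives $w^0\in\alpha\mathbb B_Z$ with $b_i:=z+w^0+u_i\in A_i$. Since $\|b_i-a_i\|\le2\alpha+\gamma$, inequality (2.1) yields
$$d(w^0+u_i,T_i)\le d(b_i-a_i,T_i)+\delta\le\omega(2\alpha+\gamma)+\delta<q\gamma.$$
So $w^0+u_i-qu_i^1\in T_i$ for some $u_i^1\in\gamma\mathbb U_Z$. Repeat the argument with $(u_1^1,u_2^1)$, and so on. With $u_i^0:=u_i$, we obtain $w^n\in\alpha\mathbb B_Z$ and $u_i^n\in\gamma\mathbb U_Z$ such that
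$$w^n+u_i^n-qu_i^{n+1}\in T_i\quad\text{for all }n\ge0.$$
Multiply by $q^n$ and sum. The terms in $u_i^n$ telescope, and $T_i$ is a closed convex cone. Hence $w:=\sum_{n\ge0}q^nw^n$ satisfies $w+u_i\in T_i$ and $\|w\|\le\alpha/(1-q)=\kappa\gamma$.

**Step 2.** *One has $T(A_1;z)\cap T(A_2;z)\subset T(C;z)$.*

Give $Z^2$ the maximum norm, and set
$$D:=A_1\times A_2,\qquad f(a_1,a_2):=\|a_1-a_2\|,\qquad\lambda:=\kappa+1.$$
Let $p=(a_1,a_2)\in D\cap B[(z,z),\delta]$ with $f(p)>0$. Apply Step 1 with $u_1=-u_2=(a_2-a_1)/2$ and $m=f(p)$. The vector $k:=(w+u_1,w+u_2)$ belongs to $T_1\times T_2\subset T(D;p)$. It satisfies $f(p+k)=0$ and $\|k\|<\lambda f(p)$, so (2.3) holds.

Now let $h\in T(A_1;z)\cap T(A_2;z)$, let $z_n\to z$ in $C$, and let $0<t_n\to0$. Choose $h_{i,n}\to h$ such that
$$p_n:=(z_n+t_nh_{1,n},\,z_n+t_nh_{2,n})\in D.$$
Then $p_n\to(z,z)$ and $f(p_n)/t_n\to0$. For large $n$, Lemma 2.1 therefore applies with $p_0=p_n$. It gives $c_n\in C$ with $\|c_n-z_n-t_nh_{1,n}\|\le\lambda f(p_n)$. Thus $(c_n-z_n)/t_n\to h$, which shows that $h\in T(C;z)$.

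**Step 3.** Let $z'\in C$, $h:=z'-z$ and $m>\omega(\|h\|)$. By (2.1), there are $h_i\in T(A_i;z)$ with $\|h-h_i\|<m$. Step 1, with $a_1=a_2=z$ and $u_i=h-h_i$, gives $w$ such that $\|w\|\le\kappa m$ and
$$h+w=h_i+(w+u_i)\in T(A_i;z)\quad\text{for both }i.$$
By Step 2, $h+w\in T(C;z)$, so $d(h,T(C;z))\le\kappa m$. Let $m$ decrease to $\omega(\|h\|)$. $\square$

It remains to match the constants and to project onto $X$.

**Theorem 3.2.** *Let $X,Y$ be Banach spaces and $Z:=X\times Y$. Let $F_1,F_2:X\rightrightarrows Y$ have closed graphs, and suppose that $S:=\{x\in X:0\in F_1(x)+F_2(x)\}$ is nonempty and closed. Let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing, with $\omega(0)=0$ and*
$$\sqrt2\,\omega(t)\le\omega(\sqrt2\,t)\quad\text{for all }t\ge0.\tag{3.1}$$
*Assume that:*

(i) *$\operatorname{gph}F_1$ and $\operatorname{gph}F_2$ are normally $\omega(\cdot)$-regular;*

(ii) *there are reals $\alpha,\beta,s>0$ with*
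$$\beta>\frac{3\alpha}{s}+\Big(1+\frac1s\Big)\,\omega\bigg((1+\sqrt2)\sqrt{4\alpha^2+\Big(\beta-\frac\alpha s\Big)^2}\bigg)\tag{3.2}$$
*such that, for every $z\in\operatorname{gph}F_1\cap\operatorname{gph}(-F_2)$,*
$$\beta\mathbb U_{Z^2}\subset-\{(v,v):v\in z+\alpha\mathbb B_Z\}+\operatorname{gph}F_1\times\operatorname{gph}(-F_2);\tag{3.3}$$

(iii) *$\sigma:S\to Y$ is a selection of $(-F_1)\cap F_2$.*

*Then the following hold for any real $L\ge0$.*

(A) *If $\sigma$ is $L$-Lipschitz, then $S$ is normally $\frac s2\,\omega\big(\sqrt{1+L^2}\,\cdot\big)$-regular.*

(B) *Let $X,Y$ be Hilbert spaces, $r,\rho\in]0,+\infty]$ and $\omega(t)=t^2/(2r)$, so that (i) means that both graphs are $r$-prox-regular. If $\|\sigma(x)-\sigma(x')\|\le L\|x-x'\|$ for all $x,x'\in S$ with $\|x-x'\|<2\rho$, then $S$ is $\min\big\{\rho,\frac{2r}{s(1+L^2)}\big\}$-prox-regular.*

*Proof.* Put $A_1:=\operatorname{gph}F_1$, $A_2:=\operatorname{gph}(-F_2)$ and $C:=A_1\cap A_2$. Since $(x,y)\mapsto(x,-y)$ is a linear isometry, both $A_1$ and $A_2$ are closed and normally $\omega(\cdot)$-regular.

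We check the assumptions of Proposition 3.1 with $\gamma:=\beta/\sqrt2$ and $\kappa:=s/2$. Assumption (ii) there follows at every $z\in C$ from (3.3), because $\gamma\mathbb U_Z\times\gamma\mathbb U_Z\subset\beta\mathbb U_{Z^2}$. For assumption (i), let $R$ be the argument of $\omega$ in (3.2). Since $\beta>3\alpha/s$, we have $\beta-\alpha/s>2\beta/3$, and so
$$R>\frac{1+\sqrt2}{\sqrt2}\Big(2\alpha+\frac{2\beta}3\Big)>3\alpha+\beta>\sqrt2\,(2\alpha+\gamma).$$
By (3.1) and (3.2),
$$\omega(2\alpha+\gamma)\le\frac{\omega(R)}{\sqrt2}<\gamma-\frac{3\alpha}{\sqrt2\,s}<\gamma-\frac\alpha\kappa.$$

Let $\pi:Z\to X$ be the projection, so that $\pi(C)=S$. In both (A) and (B), the mapping $\zeta(x):=(x,-\sigma(x))$ is continuous from $S$ into $C$. Any sequence $x_n\to x$ in $S$ thus lifts to a sequence $\zeta(x_n)\to\zeta(x)$ in $C$. By the definition of the tangent cone, this gives $\pi\big(T(C;\zeta(x))\big)\subset T(S;x)$. As $\|\pi\|\le1$, Proposition 3.1 yields
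$$d\big(x'-x,T(S;x)\big)\le\frac s2\,\omega\big(\|\zeta(x')-\zeta(x)\|\big)\quad\text{for all }x,x'\in S.\tag{3.4}$$

In case (A), we have $\|\zeta(x')-\zeta(x)\|\le\sqrt{1+L^2}\,\|x'-x\|$, and the conclusion follows from (2.1).

In case (B), if $\|x'-x\|<2\rho$, the right-hand side of (3.4) is at most $s(1+L^2)\|x'-x\|^2/(4r)$. If $\|x'-x\|\ge2\rho$, the left-hand side is at most $\|x'-x\|\le\|x'-x\|^2/(2\rho)$. So $S$ satisfies (2.1) with the function $t^2/(2r')$, where $r'=\min\{\rho,2r/(s(1+L^2))\}$. Hence $S$ is $r'$-prox-regular. $\square$

**Remark 3.3.** Theorem 3.2 contains [2, Thm. 6.5], in which the graphs must be taken closed.

- The condition $\omega(t)^2+\omega(t')^2\le\omega(\sqrt{t^2+t'^2})^2$ assumed there gives (3.1) when $t=t'$.
- Conditions (3.2) and (3.3) are those of [2, Prop. 6.4]. For $\omega(t)=t^2/(2r)$, inequality (3.2) is inequality (6.7) of [2].
- The conclusions in [2] are the weaker ones, with $4s\,\omega(\sqrt{1+L^2}\,\cdot)$ in (A) and $\min\{\rho,\frac r{4s(1+L^2)}\}$ in (B).

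In (B), closedness of the graphs is part of prox-regularity. In (A), it is not listed in [2], but it is needed there to apply [2, Thm. 5.4]. The next example shows that no proof can avoid it.

**Example 3.4.** Let $X=Y=\mathbb R$ and $C:=\{(0,0),(1,0)\}$. Choose a countable dense set $E\subset\mathbb R^2\setminus C$ that is linearly independent over $\mathbb Q$, by picking one point at a time in the balls of a countable base. Define $F_1,F_2$ by
$$\operatorname{gph}F_1=A_1:=E\cup C,\qquad\operatorname{gph}(-F_2)=A_2:=\mathbb R^2\setminus E.$$
Both graphs are dense, so all their Clarke tangent cones equal $\mathbb R^2$. They are therefore normally $\omega(\cdot)$-regular with $\omega\equiv0$. Moreover $A_1\cap A_2=C$ and $S=\{0,1\}$, and $\sigma\equiv0$ is a Lipschitz selection.

Take $\alpha=\beta=1$ and $s=4$, so that (3.2) holds. To check (3.3), let $z\in C$ and $\|(u_1,u_2)\|<1$. We need $w$ with $\|w\|\le1$ and $z+w+u_i\in A_i$.

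- If $u_1=u_2$, take $w=-u_1$.
- Otherwise, by independence, at most one $e\in E$ satisfies $e+u_2-u_1\in E$. Pick any other $e\in E\cap B(z+u_1,1)$, and take $w=e-z-u_1$.

So every assumption of (A) holds except closedness of the graphs. Yet $T(S;0)=\{0\}$, so $S$ violates (2.1) with $\omega\equiv0$.

## 4. METRIC REGULARITY *via* TANGENT VECTORS

The other main result of [2], its Theorem 5.4, also follows from (2.1) and Lemma 2.1. Upper semicontinuity of $\omega$ is again unnecessary, and the radius $\delta$ can be chosen independently of the point.

**Theorem 4.1.** *Let $X,Y$ be Banach spaces, $M:X\rightrightarrows Y$ have closed graph $G$, and $\emptyset\ne Q\subset G$. Let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing with $\omega(0)=0$. Assume that there are reals $\alpha,\beta,\rho>0$ such that:*

(i) *$\beta>\frac{3\alpha}\rho+\big(1+\frac1\rho\big)\,\omega\Big(\sqrt{4\alpha^2+(\beta-\frac\alpha\rho)^2}\Big)$;*

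(ii) *$\bar y+\beta\mathbb U_Y\subset M(\bar x+\alpha\mathbb B_X)$ for all $(\bar x,\bar y)\in Q$;*

(iii) *$G$ is normally $\omega(\cdot)$-regular relative to $V:=\bigcup_{z\in Q}B(z,\sqrt{\alpha^2+\beta^2})$.*

*Then there are $\kappa\in]0,\rho[$ and $\delta>0$ such that, for every $(\bar x,\bar y)\in Q$,*
$$d(x,M^{-1}(y))\le\kappa\,d(y,M(x))\quad\text{for all }x\in B(\bar x,\delta),\ y\in B(\bar y,\delta).$$

*Proof.* Put $\ell:=\beta-\alpha/\rho$ and $\theta:=\omega(\sqrt{4\alpha^2+\ell^2})$. Assumption (i) reads $\theta+(2\alpha+\theta)/\rho<\ell$. We can therefore choose $\kappa\in]0,\rho[$ and $\eta\in]0,\alpha]$ with
$$\sqrt{\alpha^2+\ell^2}+\eta\le\sqrt{4\alpha^2+\ell^2}\quad\text{and}\quad\theta+\eta+\frac{\alpha+\theta+\eta}\kappa<\ell.$$
Define an equivalent norm on $X\times Y$ by $|(h,k)|:=\max\{\|h\|,\frac\alpha{2\ell}\|k\|\}$.

Fix $z=(\bar x,\bar y)\in Q$. Let $p\in G$ with $\|p-z\|<\eta$, and let $e\in Y$ with $\|e\|=\ell$. By (ii), there is $b=(x',\bar y+e)\in G$ with $\|x'-\bar x\|\le\alpha$. Both $p$ and $b$ lie in $V$, and $\|b-p\|\le\sqrt{4\alpha^2+\ell^2}$. So (2.1) gives $d(b-z,T(G;p))<\theta+\eta$. Hence some $(h,k)\in T(G;p)$ satisfies
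$$\|h\|<\alpha+\theta+\eta\quad\text{and}\quad\|k-e\|<\theta+\eta.$$
In particular $\|k\|<2\ell$, so $|(h,k)|<\alpha+\theta+\eta$ and
$$\|k-e\|+\kappa^{-1}|(h,k)|<\|e\|.\tag{4.1}$$
By scaling, every $e\ne0$ admits some $(h,k)\in T(G;p)$ satisfying (4.1).

Given $y\in Y$, set $f(x,v):=\|v-y\|$. At $p=(x,v)$, inequality (4.1) with $e=y-v$ is exactly (2.3) for the norm $|\cdot|$ and $\lambda=\kappa$. Choose $\varepsilon>0$, independent of $z$, so small that the closed $|\cdot|$-ball of center $(x,v)$ and radius $\kappa\|v-y\|$ lies in $B(z,\eta)$ whenever $x\in B(\bar x,\varepsilon)$ and $v,y\in B(\bar y,\varepsilon)$. For such $x,v,y$ with $v\in M(x)$, Lemma 2.1 gives
$$d(x,M^{-1}(y))\le\kappa\|v-y\|.\tag{4.2}$$

Finally, put $\delta:=\kappa\varepsilon/(1+2\kappa)$, and let $x\in B(\bar x,\delta)$, $y\in B(\bar y,\delta)$ and $v\in M(x)$. If $\|v-\bar y\|<\varepsilon$, then (4.2) holds. Otherwise, apply (4.2) to $(\bar x,\bar y)$ in place of $(x,v)$ to get
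$$d(x,M^{-1}(y))\le\delta+\kappa\delta=\kappa(\varepsilon-\delta)\le\kappa\|v-y\|.$$
Taking the infimum over $v\in M(x)$ completes the proof. $\square$

## 5. CONCLUDING REMARKS

For closed normally regular graphs satisfying the openness condition, the regularity of the solution set comes from one estimate on tangent cones, namely Step 1 of Proposition 3.1. Ekeland's principle serves only to show that common tangent vectors are tangent to the intersection, so its constant does not enter the result. This separation also accounts for the smaller constant $s/2$, which we do not claim to be optimal.
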